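\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TQ}{\mathrm{TQ}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Rewarding Heterogeneous Users by Rank Alone:\\ Harmonic Prizes and an Asymptotically Tight $1-1/e$ Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much content quality a website can obtain when it can only rank the contributions and knows nothing about the abilities of its users. We use the model of Xia, Qin, Yu and Liu, in which a user's type both caps the quality she can produce and sets her linear cost. Suppose the reward covers the full effort of $m$ users, and let the prize for rank $j$ be proportional to $\frac1j+\dots+\frac1m$. For independent types, including the case of full information, we prove that every equilibrium has expected total quality at least $(1-1/e)\OPT-O(\sqrt{\OPT})$, where $\OPT$ is the first best. For i.i.d.\ types with a positive density the equilibrium is unique, and it attains $1-1/e$ times the expected sum of the second through $(m+1)$-st highest types, with no error term. As $m\to\infty$, no nonincreasing prize vector chosen without knowing the type distribution has a better constant, and every sequence of vectors that attains the constant has the harmonic shape in the limit. In comparison, the proportional rule can fall to about half of the first best, and the top $K$ rule can lose a factor of order $\log m$ even when $K$ is tuned to the distribution.
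\end{abstract}

\section{Introduction}
Websites built on user-generated content (UGC) often reward their contributors through a leaderboard. A leaderboard asks little of the site. It has to decide which of two reviews or answers is better, but it never has to say by how much. Such a site usually also knows little about the abilities of its users, which vary from one topic to the next.

Xia, Qin, Yu and Liu \cite{xia} proposed a model of UGC in which effort is bounded. A user of type $q$ can produce any quality $x\le q$ at cost $cx/q$, so full effort costs everyone $c$ but yields better content from abler users. They studied the existence of pure Nash equilibrium (PNE) when a reward $R$ is shared proportionally or among the top $K$ users, and left efficiency open. In this work we ask: \emph{how much of the first-best quality can one fixed list of prizes guarantee, whoever the users turn out to be?}

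The bound on effort is what makes the question interesting. Without it, a single grand prize maximizes total quality under linear costs \cite{ms}. With it, a prize difference much larger than $c$ is wasted on users who cannot work any harder. A prize difference is also wasted if it separates strong users from much weaker ones, since the strong users then win it cheaply. The site does not know at which ranks this happens.

We show that the answer is $1-1/e$ in large markets. Let $R=mc$ for an integer $m$. The \emph{harmonic rule} pays
\[
c\Big(\frac1j+\frac1{j+1}+\dots+\frac1m\Big)
\]
for rank $j\le m$. Equivalently, it runs the top $K$ rules for $K=1,\dots,m$ side by side, each with reward $c$. Here is an informal account of the constant. Suppose that $t\le m$ users have nearly equal types and all others are negligible. The $j$-th of them competes away the difference between the $j$-th and $t$-th prizes, which is about $c\ln(t/j)$, but she cannot spend more than $c$. The average of $\min\{1,\ln(t/j)\}$ over $j\le t$ is about $1-1/e$ for every large $t$.

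Our results, all for the continuous action space, are as follows.
\begin{enumerate}
\item In the \emph{full-information setting}, and more generally for independent types, every equilibrium of the harmonic rule, pure or mixed, has expected total quality at least $(1-1/e)\OPT-13\sqrt{\OPT}$. Here $\OPT$ is the first best, which no mechanism can exceed. An analogous bound holds for the best $k$ contributions, for all $k\le m$ at once (Theorem \ref{thm:full}). The proportional rule uses numerical qualities, yet its constant is at most $1/2$ (Theorem \ref{thm:prop}).
\item In the \emph{partial-information setting}, with i.i.d.\ types of positive density, every nonincreasing and nonconstant prize vector has a unique equilibrium, which we give in closed form (Theorem \ref{thm:eq}). For every number of users and every $m$, the harmonic rule obtains $1-1/e$ times the expected sum of the second through $(m+1)$-st highest types (Theorem \ref{thm:exact}). As $m\to\infty$, no such vector chosen independently of the distribution has a better constant, and only the harmonic shape attains it (Theorem \ref{thm:opt}). For some distributions, every top $K$ rule is worse by a factor of order $\log m$ (Theorem \ref{thm:topk}).
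\end{enumerate}
We prove the guarantees and their optimality for every ratio $a=R/(mc)$. The general constant, measured against the full effort of the $m$ ablest users, is $a(1-e^{-1/a})$.

\section{Related work}
Ghosh and Hummel \cite{gh} compare rank-order and proportional rewards for UGC. Ghosh and Kleinberg \cite{gk} optimize prizes for users who only decide whether to participate. Xia et al.\ \cite{xia} construct a symmetric equilibrium of the top $K$ rule by repeatedly calibrating an infeasible strategy. Theorem \ref{thm:eq} is a closed-form counterpart of their construction for arbitrary prizes. Chen et al.\ \cite{chen19,chen22} compute budgeted reward schemes that maximize total quality, and show that the proportional rule can be arbitrarily bad in the worst case. Their schemes depend on numerical qualities and on knowledge of the user population.

Optimal prizes for a known distribution of abilities are studied by Moldovanu and Sela \cite{ms} and, in large contests, by Olszewski and Siegel \cite{os20}. The idea that all equilibria of a large contest are nearly assortative comes from \cite{os16}. Our proof of Theorem \ref{thm:full} uses it in a quantitative form that is uniform over populations. Chawla, Hartline and Sivan \cite{chs} give a prior-independent approximation for the best submission when effort is unbounded. Excluding the strongest agent from a benchmark is standard in prior-free auctions \cite{gold}. Our uniqueness proof adapts the utility comparison of Chawla and Hartline \cite{ch} to type-dependent caps.

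The harmonic prize list is not new. Drugov and Ryvkin \cite{dr} show that it is asymptotically max-min optimal in tournaments among identical agents whose output is perturbed by unknown noise of bounded entropy. They also explain it as an even spread of incentives over ranks. We have no noise, the unknown is the distribution of abilities, and the criterion is a ratio to the first best. The constant $1-1/e$ is also optimal for truthful budget-feasible procurement in large markets \cite{agn}. There the buyer knows each seller's value and collects cost reports, whereas our site sees only an ordering. To our knowledge, no constant fraction of the first best was previously known for rank-order rules in the present model.

\section{Model}
There are $N\ge2$ users. User $i$ has a type $q_i\in(0,1]$, chooses a quality $x_i\in[0,q_i]$, and maximizes her expected reward minus the cost $cx_i/q_i$. We measure money in units of $c$, so $c=1$ from now on. We write $q_{(j)}$ and $x_{(j)}$ for the $j$-th largest type and quality, with value $0$ if $j>N$.

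Types are independent. Each user knows her own type and all the type distributions. In the \emph{full-information setting} the types are deterministic. In the \emph{partial-information setting} they have a common distribution $F$ with a positive density on $(0,1)$. A profile of possibly mixed strategies is an \emph{$\varepsilon$-equilibrium} if, with probability one, each user's action is within $\varepsilon$ of the supremum of her expected utility given her type. An \emph{equilibrium} is a $0$-equilibrium.

A \emph{rank-order rule} is a vector $\bm v$ with $v_1\ge\dots\ge v_N\ge0$, $v_1>v_N$ and $\sum_jv_j\le R$. Users are sorted by quality, with ties broken in a fixed order. The user ranked $j$ receives $v_j$ if her quality is positive, and nothing otherwise. The top $K$ rule has $v_1=\dots=v_K=R/K$. For an integer $m\ge1$, put $a=R/m$. The \emph{harmonic rule} is
\begin{equation}\label{eq:harm}
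v_j=a\sum_{l=j}^m\frac1l\quad(j\le m),\qquad v_j=0\quad(j>m).
\end{equation}
These prizes sum to $R$. If $N<m$, the last ones are not awarded. Define
\begin{equation}\label{eq:gamma}
\gamma=\gamma(a)=\int_0^1\min\{1,a\ln(1/s)\}\dd s=a(1-e^{-1/a}).
\end{equation}

Our benchmark is
\[
\OPT_k=\int_0^1\min\{k,n(h)\}\dd h,\qquad\text{where } n(h)=\sum_i\Pr(q_i>h).
\]
By Jensen's inequality $\OPT_k\ge\E[q_{(1)}+\dots+q_{(k)}]$, with equality under full information. A site that sees the types can obtain $\OPT_k$ at expected expense at most $k$, by buying full effort from the highest types at cost. By the next lemma, $\OPT_R$ is the first best.

\begin{lemma}
If a mechanism pays at most $R$ in expectation and all expected utilities are nonnegative, then $\E\sum_ix_i\le\OPT_R$.
\end{lemma}
\begin{proof}
We have $\E\sum_ix_i=\int_0^1\E\sum_i\frac{x_i}{q_i}\mathbf 1\{q_i>h\}\dd h$. The integrand is at most $n(h)$ because $x_i\le q_i$. It is also at most the expected total cost, which is at most $R$.
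\end{proof}

\section{Full-information Setting}
An exact equilibrium need not exist in this setting, because rewards jump at ties. An $\varepsilon$-equilibrium exists for every $\varepsilon>0$. To see this, take an integer $D\ge1/\varepsilon$, restrict user $i$ to multiples of $q_i/D$, and take a Nash equilibrium of the finite game. Rounding any quality up to this grid costs at most $\varepsilon$ and never lowers the reward. We therefore state the guarantee for $\varepsilon$-equilibria.

\subsection{Harmonic Allocation}
The proof uses only the independence of types, so we give the theorem in that generality.

\begin{theorem}\label{thm:full}
Let the types be independent with arbitrary distributions, and let $0\le\varepsilon\le a/m$. In every $\varepsilon$-equilibrium of the harmonic rule, and for every $k\in\{1,\dots,m\}$,
\[
\E[x_{(1)}+\dots+x_{(k)}]\ \ge\ \gamma(a)\,\OPT_k-(4+9a)\sqrt{\OPT_k}.
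\]
\end{theorem}

Fix an $\varepsilon$-equilibrium. We first put all users on a common scale. Number them in the tie-breaking order, and give user $i$ an independent label $\tau_i$, uniform on $[N-i,N-i+1]$. The ranking is then the lexicographic order $\succ$ of the pairs $(x_i,\tau_i)$. Let $\pi(x,\tau)=\sum_j\Pr((x_j,\tau_j)\succ(x,\tau))$, and call $\pi_i=\pi(x_i,\tau_i)$ the \emph{position} of user $i$. The pairs have atomless distributions, so $\sum_i\Pr(\pi_i<t)=t$ for $0\le t\le N$. Moreover $x_i=Y(\pi_i)$ almost surely, where
\[
Y(t)=\inf\Big\{y\ge0:\sum_j\Pr(x_j>y)\le t\Big\}
\]
is nonincreasing. Let $G(t)$ be the number of users with position below $t$, and let $G_{-i}(t)$ be the same count without user $i$. For $t\le N$, $G(t)$ is a sum of independent Bernoulli variables and has mean $t$. Put $\omega(t)=\E\,v_{1+G(t)}$, with $v_j$ given by Eqn.~\eqref{eq:harm} for all $j\ge 1$. The function $\omega$ is nonincreasing. The following estimates are proved in the appendix.

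\begin{lemma}\label{lem:est}
Let $s,t\in(0,N]$. Then $\E\,v_{1+G_{-i}(t)}\le\omega(t)+2a/t$. If also $1\le t\le m$, then
\[
\omega(s)-\omega(t)\ge a\ln\frac{t+1}{s+1}-\frac{3a}{\sqrt t}.
\]
\end{lemma}

Thus a user at position $p$ expects a reward of at most $\omega(p)+2a/p$. If she instead chooses a quality slightly above $Y(s)$, she beats everyone whose position is at least $s$, and she expects at least $\omega(s)$. Call a pair $(q,p)$ \emph{stable} if $Y(p)\le q$ and
\begin{equation}\label{eq:stable}
\omega(s)-\omega(p)-\frac{2a}p-\varepsilon\le\frac{Y(s)-Y(p)}q\qquad\text{for all $s>0$ with }Y(s)<q.
\end{equation}
The equilibrium condition implies that $(q_i,\pi_i)$ is almost surely stable. Call $t\in(0,N)$ \emph{regular} if $(q,t)$ is stable for some $q$. Since positions are spread uniformly over $(0,N)$, almost every $t$ is regular.

The next lemma says that quality must rise with the prize until it reaches the cap.

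\begin{lemma}\label{lem:step}
Let $t\le m$ be regular, let $0<s<t$, and let $h>0$ satisfy $n(h)>t$. Then
\[
Y(s)\ge\min\Big\{h,\ Y(t)+h\Big(\omega(s)-\omega(t)-\frac{6a}t\Big)^+\Big\}.
\]
\end{lemma}
\begin{proof}
Assume $Y(s)<h$ and put $\eta=3a/t$. For $p\ge t$ we have $2a/p+\varepsilon\le\eta$. Since $Y(s)\ge Y(t)$, it suffices to find $q>h$ with
\begin{equation}\label{eq:goal}
\omega(s)-\omega(t)-2\eta\le\frac{Y(s)-Y(t)}q.
\end{equation}
Let $(q',t)$ be stable. If $q'>h$, then Eqn.~\eqref{eq:stable} gives Eqn.~\eqref{eq:goal} with $q=q'$.

Suppose $q'\le h$. Since $\sum_i\Pr(q_i>h,\ \pi_i>t)\ge n(h)-t>0$, there is a stable pair $(q,p)$ with $q>h$ and $p>t$. For this pair, Eqn.~\eqref{eq:stable} gives
\[
\omega(s)-\omega(p)-\eta\le\frac{Y(s)-Y(p)}q.
\]
We claim that also
\[
\omega(p)-\omega(t)-\eta\le\frac{Y(p)-Y(t)}q.
\]
If $Y(p)=Y(t)$, this holds because $\omega$ is nonincreasing. Otherwise $Y(p)<Y(t)\le q'$, and the stability of $(q',t)$ gives the claim with $q'$ in place of $q$. The numerator is negative and $q>q'$, so the claim follows. Adding the two inequalities gives Eqn.~\eqref{eq:goal}.
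\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Put $M(h)=\min\{k,n(h)\}$ and $A=\OPT_k=\int_0^1M(h)\dd h$. We may assume $A>1$, as the bound is trivial otherwise. Choose $d\ge1$ so that all its multiples in $(0,N)$ are regular. Almost every $d$ qualifies.

First, we apply Lemma \ref{lem:step} along these multiples. For $l\ge2$, let $h_l$ be the length of the interval $\{h\in(0,1):M(h)>ld\}$, and let
\[
\delta_l=\Big(\omega((l-1)d)-\omega(ld)-\frac{6a}{ld}\Big)^+.
\]
Then $Y((l-1)d)\ge\min\{h_l,\,Y(ld)+h_l\delta_l\}$. This is trivial if $h_l=0$, and otherwise it follows from the lemma by letting $h\uparrow h_l$. For $j\ge1$ define
\[
z_j=\int_0^1\min\Big\{1,\sum_{l>j:\ ld<M(h)}\delta_l\Big\}\dd h.
\]
These numbers satisfy $z_{l-1}\le\min\{h_l,\,z_l+h_l\delta_l\}$, and $z_j=0$ when $(j+1)d\ge k$. Downward induction gives $Y(jd)\ge z_j$. Hence
\begin{equation}\label{eq:B}
B:=\int_0^kY(t)\dd t\ge d\sum_{j\ge1}z_j.
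\end{equation}

Second, we bound the contribution of each $h$ to the right side. Write $M=M(h)$, and let $L$ be the number of positive integers $l$ with $ld<M$. For $1\le j<L$, Lemma \ref{lem:est} and $d\ge1$ give
\[
\sum_{l=j+1}^L\delta_l\ge a\ln\frac L{j+1}-\frac{3a}{\sqrt{Ld}}-\frac{6a}d\sum_{l=j+1}^L\frac1l.
\]
Comparison with the integral in Eqn.~\eqref{eq:gamma} shows that $\sum_{j=1}^{L-1}\min\{1,a\ln\frac L{j+1}\}\ge\gamma L-2$. Also $\sum_{j=1}^{L-1}\sum_{l=j+1}^L\frac1l\le L$. Since $M-d\le Ld\le M$, we obtain
\[
d\sum_{j=1}^{L-1}\min\Big\{1,\sum_{l=j+1}^L\delta_l\Big\}\ge\gamma M-3d-3a\sqrt M-\frac{6aM}d.
\]
This also holds for $L\le1$, when the right side is negative. Integrate over $h$, use $\int_0^1\sqrt{M(h)}\dd h\le\sqrt A$, and let $d\to\sqrt A$. By Eqn.~\eqref{eq:B},
\[
B\ge B_0:=\gamma A-(3+9a)\sqrt A.
\]

Third, we pass from positions to ranks. Let $t(y)$ be the length of $\{t\in(0,k):Y(t)>y\}$, so that $\int_0^1t(y)\dd y=B$. At least $G(t(y))$ users have quality above $y$, and $\E|G(t)-t|\le\sqrt t$. Therefore
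\[
\E\sum_{j\le k}x_{(j)}\ge\int_0^1\E\min\{k,G(t(y))\}\dd y\ge\int_0^1\big(t(y)-\sqrt{t(y)}\big)\dd y\ge B-\sqrt B.
\]
The theorem is trivial if $B_0<0$. Otherwise, since $(B-\sqrt B)^+$ is nondecreasing in $B$, the left side is at least $B_0-\sqrt{B_0}\ge B_0-\sqrt A$.
\end{proof}

\subsection{Proportional Allocation}
Mechanism $\mathcal M_4$ of \cite{xia} pays $Rx_i/\sum_jx_j$ to user $i$. It cannot match Theorem \ref{thm:full}, even on instances with a large first best.

\begin{theorem}\label{thm:prop}
For every integer $\ell\ge2$ there is a full-information instance with $R=m=\ell^2$ and $\OPT_m=2\ell-1$ in which $\mathcal M_4$ has a PNE of total quality $\ell$.
\end{theorem}
\begin{proof}
Take $\ell$ users of type $1$ who contribute $1$, and $m-\ell$ users of type $1/\ell$ who contribute $0$. Each user's utility is concave in her own quality. At this profile its derivative is $R(\ell-1)/\ell^2-1\ge0$ for the first group and $R/\ell-\ell=0$ for the second. So the profile is a PNE. Finally, $\OPT_m=\ell+(m-\ell)/\ell=2\ell-1$.
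\end{proof}

\section{Partial-information Setting}
In this section we solve the game for an arbitrary rank-order rule. We use the solution to obtain a guarantee without an error term and to prove that its constant is optimal.

\subsection{General Rank-order Allocation}
Let
\[
V(u)=\E\,v_{1+\Bin(N-1,u)},\qquad P(q)=V(1-F(q)).
\]
Thus $P(q)$ is the expected prize of type $q$ when users are ranked by type. Differentiation gives
\begin{equation}\label{eq:Vprime}
-uV'(u)=\sum_{j=1}^{N-1}j\,(v_j-v_{j+1})\Pr(\Bin(N-1,u)=j).
\end{equation}
In particular, $P$ is continuous and strictly increasing.

\begin{theorem}\label{thm:eq}
In the partial-information setting, every rank-order rule has the symmetric PNE
\begin{equation}\label{eq:beta}
\beta(q)=\min_{0\le t\le q}\Big\{t+\int_t^qs\dd P(s)\Big\}.
\end{equation}
In every equilibrium, including asymmetric and mixed ones, $x_i=\beta(q_i)$ almost surely for all $i$.
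\end{theorem}

The term $t=0$ is the usual all-pay strategy. The minimum is its one-sided reflection, in the sense of Skorokhod \cite{sk}, at the cap $x=q$.

\begin{proof}
We prove the first statement here and uniqueness in the appendix. The function $\beta$ is continuous and $0\le\beta(q)\le q$. For $z<z'$ the definition gives
\begin{equation}\label{eq:incr}
\beta(z')-\beta(z)\le\int_z^{z'}s\dd P(s).
\end{equation}
Equality holds if $\beta(z')\le z$, because a minimizer $t$ for $z'$ then satisfies $t\le\beta(z')\le z$. If instead $\beta(z')>z$, then $\beta(z')>\beta(z)$. So $\beta$ is strictly increasing.

Suppose all other users follow $\beta$. Quality $\beta(z)$ then earns $P(z)$ for $z>0$, and at most $P(0)$ for $z=0$. Qualities above $\beta(1)$ are worse than $\beta(1)$. Consider type $q$. For $z<q$, Eqn.~\eqref{eq:incr} gives $\beta(q)-\beta(z)\le q(P(q)-P(z))$, so she does not gain by moving down. For $z>q$, quality $\beta(z)$ is feasible only if $\beta(z)\le q$. The equality case then gives $\beta(z)-\beta(q)\ge q(P(z)-P(q))$, so she does not gain by moving up.
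\end{proof}

Write $\TQ(\bm v,F)=N\,\E\beta(q_1)$ for the expected total quality. We compare it with
\[
S_m(F)=\E[q_{(2)}+\dots+q_{(m+1)}]=\int_0^1\Phi(1-F(h))\dd h,
\]
where $\Phi(p)=\E\min\{m,(\Bin(N,p)-1)^+\}$. Define
\[
g(p)=N\int_0^p\min\{1,V(u)-V(p)\}\dd u.
\]
The following lemma shows that the worst populations for any rule have all their types near $0$ or $1$.

\begin{lemma}\label{lem:two}
For every rank-order rule:
\begin{enumerate}
\item[(i)] $\TQ(\bm v,F)\ge\int_0^1g(1-F(h))\dd h$ for every $F$.
\item[(ii)] For every $p\in(0,1)$ and $\eta>0$, some $F$ has $\TQ(\bm v,F)\le g(p)+\eta$ and $S_m(F)\ge\Phi(p)-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $0\le t\le q$,
\[
t+\int_t^qs\dd P(s)\ge t+\int_t^q(s-t)\dd P(s)=t+\int_t^q(P(q)-P(h))\dd h.
\]
Hence $\beta(q)\ge\int_0^q\min\{1,P(q)-P(h)\}\dd h$. Integrate against $N\dd F(q)$, exchange the integrals, and substitute $u=1-F(q)$.

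(ii) For small $\theta>0$ choose $F$ with $F(\theta)=1-p$ and $F(1-\theta)=1-p+\theta$. Types below $\theta$ contribute at most $\theta$. For $q\ge\theta$, taking $t=\theta$ in Eqn.~\eqref{eq:beta} and using $\beta\le1$ gives $\beta(q)\le\theta+\min\{1,P(q)-P(\theta)\}$. So $\TQ(\bm v,F)\le g(p)+N\theta$, while $S_m(F)\ge(1-\theta)\Phi(p-\theta)$. Now take $\theta$ small enough.
\end{proof}

The construction in (ii) also explains why $S_m$ omits the highest type. As $p\to0$ with $\theta=p^2$, the total quality is $O(p^2)$ while $\E q_{(1)}$ is of order $p$. So no rank-order rule guarantees a positive fraction of $\E q_{(1)}$.

\subsection{Harmonic Allocation}

\begin{theorem}\label{thm:exact}
In the partial-information setting, for all $N\ge2$, $m\ge1$, $R>0$ and $F$, the harmonic rule satisfies
\[
\TQ(\bm v,F)\ge\gamma(a)\,\E[q_{(2)}+\dots+q_{(m+1)}].
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:two}(i), it suffices to show $g(p)\ge\gamma\Phi(p)$ for $0<p\le1$. We have $\Phi'(u)=N\Pr(1\le\Bin(N-1,u)\le m)$. For the harmonic rule, $j(v_j-v_{j+1})$ equals $a$ for $j\le m$ and $0$ otherwise. So Eqn.~\eqref{eq:Vprime} becomes
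\begin{equation}\label{eq:key}
-Nu\,V'(u)=a\,\Phi'(u).
\end{equation}
Let $p'$ solve $V(p')-V(p)=1$, or put $p'=0$ if there is no solution. Integration by parts gives
\[
g(p)=-\int_{p'}^pNu\,V'(u)\dd u=a\big(\Phi(p)-\Phi(p')\big).
\]
If $p'=0$, then $\Phi(p')=0$. If $p'>0$, then Eqn.~\eqref{eq:key} and $0<\Phi(u)\le Nu$ give
\[
1=\int_{p'}^p\frac{a\Phi'(u)}{Nu}\dd u\le a\ln\frac{\Phi(p)}{\Phi(p')}.
\]
In both cases $\Phi(p')\le e^{-1/a}\Phi(p)$, and hence $g(p)\ge\gamma\Phi(p)$.
\end{proof}

Next we show that the constant cannot be improved, even at the price of a lower-order additive loss, and that it determines the prizes.

\begin{theorem}\label{thm:opt}
Fix $a,\alpha>0$. For infinitely many $m$, let $\bm v^{(m)}$ be a rank-order rule for $N=N_m>m$ users with total prize at most $am$. Suppose that in the partial-information setting
\[
\TQ(\bm v^{(m)},F)\ge\alpha S_m(F)-o(m)\qquad\text{uniformly in }F.
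\]
Then $\alpha\le\gamma(a)$. If $\alpha=\gamma(a)$, then for every $s>0$,
\[
v^{(m)}_{\lceil sm\rceil}\to a\,\big(\ln(1/s)\big)^+,
\]
where prizes beyond rank $N$ are taken to be $0$.
\end{theorem}
\begin{proof}
Assume $\alpha\ge\gamma$. By Lemma \ref{lem:two}(ii), $g(p)\ge\alpha\Phi(p)-o(m)$ uniformly in $p\in(0,1)$.

First, we pass to a limit. The functions $s\mapsto v^{(m)}_{\lceil sm\rceil}$ are nonincreasing on $(0,\infty)$ and have integral at most $a$, so they are bounded by $a/s$. By Helly's selection theorem, every subsequence has a further subsequence that converges pointwise. Let $\phi$ be such a limit. By Fatou's lemma, $\int_0^\infty\phi\le a$.

Fix $s\in(0,1)$. By the Chernoff bound, $\Bin(N-1,sm/N)/m$ falls outside any fixed neighborhood of $s$ with probability exponentially small in $m$. All prizes are at most $am$. Hence $V(sm/N)\to\phi(s)$ if $\phi$ is continuous at $s$. Similarly $\Phi(sm/N)/m\to s$. Taking $p=tm/N$ and using bounded convergence, we get
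\begin{equation}\label{eq:limit}
\int_0^t\min\{1,\phi(s)-\phi(t)\}\dd s\ge\alpha t
\end{equation}
at every continuity point $t\in(0,1)$ of $\phi$.

Second, we turn this into a bound on a hazard rate. For $y\ge0$ let $J(y)$ be the length of $\{s\in(0,1):\phi(s)>y\}$, and let $I(y)=\int_y^\infty J$. Then $I(0)=\int_0^1\phi\le a$ and
\[
I(y)-I(y+1)=\int_0^1\min\{1,(\phi(s)-y)^+\}\dd s.
\]
In Eqn.~\eqref{eq:limit}, let $t\uparrow1$ and use $\phi(t)\ge0$. If $J(y)>0$, also let $t\uparrow J(y)$ and use $\phi(t)>y$. This yields
\begin{equation}\label{eq:I}
I(0)-I(1)\ge\alpha,\qquad I(y)-I(y+1)\ge\gamma J(y)\quad(y\ge0).
\end{equation}
In particular $-I'=J\le I/\gamma$ almost everywhere, so $I(y)\ge I(0)e^{-y/\gamma}>0$. The hazard rate $r=J/I$ is therefore well defined and bounded, and Eqn.~\eqref{eq:I} gives
\begin{equation}\label{eq:hazard}
\gamma\,r(y)\le1-\exp\Big(-\int_y^{y+1}r\Big).
\end{equation}
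So $r^*=\sup r>0$ satisfies $\gamma\le(1-e^{-r^*})/r^*$. The function $(1-e^{-x})/x$ is strictly decreasing and equals $\gamma$ at $x=1/a$. Hence $r\le1/a$ everywhere, and
\[
\alpha\le I(0)-I(1)=I(0)\Big(1-\exp\Big(-\int_0^1r\Big)\Big)\le a(1-e^{-1/a})=\gamma.
\]
This proves the first claim.

Third, since we assumed $\alpha\ge\gamma$, equality holds throughout the last display. Thus $I(0)=a$, and $r=1/a$ almost everywhere on $[0,1]$. Whenever $r(y)=1/a$, Eqn.~\eqref{eq:hazard} forces $r=1/a$ almost everywhere on $[y,y+1]$. Repeating this argument gives $r=1/a$ almost everywhere on $[0,\infty)$. So $J(y)=e^{-y/a}$, that is, $\phi(s)=a\ln(1/s)$ on $(0,1)$. By monotonicity $\phi=0$ on $[1,\infty)$. All subsequential limits agree, which proves the second claim.
\end{proof}

Since $S_m(F)\le\OPT_m\le m$, it follows that no rank-order rule improves the constant of Theorem \ref{thm:full} over the class of independent types.

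\subsection{Top $K$ Allocation}
Mechanism $\mathcal M_6$ of \cite{xia} is the top $K$ rule in the present setting. Even if the site knows $F$ when it chooses $K$, this rule can be far worse than the harmonic rule.

\begin{theorem}\label{thm:topk}
Let $R=m$, $N=m+1$, $\sigma=\sqrt m$ and $F(q)=(1+\sigma)q/(1+\sigma q)$. As $m\to\infty$, the best top $K$ rule with $K\le m$ has expected total quality at most $\frac{8+o(1)}{\ln m}S_m(F)$.
\end{theorem}
\begin{proof}
The type with $1-F(q)=u$ is $Q(u)=(1-u)/(1+\sigma u)$. Since $Q(u)\ge\frac1{1+\sigma u}-\frac1\sigma$,
\[
S_m(F)\ge N\int_0^1Q(u)\dd u-1\ge\sigma(\ln\sigma-1)-1.
\]
Let $L=\max\{K,\sigma\}$. We claim that $\beta\le2\sigma/L+me^{-\sigma/6}$. This is trivial if $K\le\sigma$. Otherwise take $t=Q(K/2m)\le2\sigma/K$ in Eqn.~\eqref{eq:beta}. By the Chernoff bound,
\[
\beta(1)\le t+P(1)-P(t)=t+\frac mK\Pr\Big(\Bin\Big(m,\frac K{2m}\Big)\ge K\Big)\le t+me^{-K/6},
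\]
which proves the claim. For $u\ge2L/m$, taking $t=0$ gives
\[
\beta(Q(u))\le V(u)\le m\Pr(\Bin(m,u)<L)\le me^{-\sigma/4}.
\]
The expected total quality is therefore at most $N\big(\frac{2L}m\cdot\frac{2\sigma}L+me^{-\sigma/6}\big)=(4+o(1))\sigma$, uniformly in $K$.
\end{proof}

\section{Conclusions and Future work}
We studied a site that faces users with bounded effort and independent types, and that can only rank their contributions. Harmonic prizes give it a $1-1/e$ fraction of the first best, up to a lower-order term, without any knowledge of the population. In large markets this is the best constant for rank-order rules, and no other shape of prizes attains it.

Several questions remain. First, our optimality result is asymptotic, and we do not know the best prizes for a general fixed $m$. Second, its hard instances use private information, so we have not ruled out a better constant for the full-information setting alone. Third, the square-root loss in Theorem \ref{thm:full} may be far from tight. Fourth, our proofs rely on linear costs and independent play, and it would be useful to treat other costs and the correlated outcomes of learning dynamics.

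\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:est}}
\begin{proof}
Write $G=G(t)$. For $z\in[0,1]$, independence gives $\E z^G\le e^{-t(1-z)}$. Hence
\[
\E\frac1{G+1}=\int_0^1\E z^G\dd z\le\frac1t
\]
and
\[
\E\frac1{(G+1)^2}\le\E\frac2{(G+1)(G+2)}=2\int_0^1(1-z)\,\E z^G\dd z\le\frac2{t^2}.
\]
Since $G\le G_{-i}+1$, we have $v_{1+G_{-i}}-v_{1+G}\le a/(1+G_{-i})\le2a/(1+G)$. This proves the first claim.

For every integer $j\ge0$, comparison of Eqn.~\eqref{eq:harm} with an integral gives
\[
\ln\frac{m+1}{j+1}\le\frac{v_{1+j}}a\le\Big(\ln\frac{m+1}{j+1}\Big)^++\frac1{j+1}.
\]
By the left inequality and Jensen's inequality, $\omega(s)\ge a\ln\frac{m+1}{s+1}$. For $t\le m$, the right inequality and $\ln x\le x-1$ give
\[
\frac{v_{1+G}}a\le\ln\frac{m+1}{t+1}+\frac{|G-t|}{G+1}+\frac1{G+1}.
\]
The variance of $G$ is at most $t$. By the Cauchy--Schwarz inequality, the last two terms have total expectation at most $\sqrt{2/t}+1/t$, which is at most $3/\sqrt t$ for $t\ge1$. Subtracting the two bounds on $\omega$ proves the second claim.
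\end{proof}

\subsection{Proof of uniqueness in Theorem \ref{thm:eq}}
\begin{proof}
Fix an equilibrium. Let $W_i(b)$ be the expected reward of user $i$ for quality $b$, which is nondecreasing in $b$. Let $W_i^+(b)$ and $W_i^-(b)$ be the expected prize attached to her rank if she wins or loses all ties, respectively. Any quality above $b$ earns at least $W_i^+(b)$. The scaled utility $U_i(q)=\sup_{0\le b\le q}\{qW_i(b)-b\}$ is bounded and nondecreasing.

\emph{Step 1: strategies are pure and monotone.} Suppose $b$ is optimal for type $q$ and $b'<b$ is optimal for type $q'>q$. Both qualities are feasible for both types. Then $q(W_i(b)-W_i(b'))\ge b-b'>0$, so type $q'$ strictly prefers $b$, a contradiction. The sets of best responses are thus ordered, and at most countably many contain more than one point. So $x_i=b_i(q_i)$ almost surely, for a nondecreasing function $b_i$ with $0\le b_i(q)\le q$. The function $w_i(q)=W_i(b_i(q))$ is also nondecreasing.

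\emph{Step 2: ties do not matter.} For almost every $q$ we have $w_i(q)=W_i^+(b_i(q))$. If $b_i(q)<q$, this holds because a slight increase is not profitable. If $b_i(q)=q$, it holds unless another user's quality has an atom at $q$, which excludes only countably many types. So almost surely every user receives the highest prize of her group of tied users. The last user in a group receives at most its lowest prize, so the prizes within a group are almost surely equal.

Call $q$ \emph{good} if, for all $i$, $b_i(q)$ is optimal and $W_i^-(b_i(q))=w_i(q)=W_i^+(b_i(q))$. We have shown that almost every type is good.

\emph{Step 3: the equilibrium is symmetric.} For users $i\ne j$ and any quality $b$,
\begin{equation}\label{eq:couple}
W_i^+(b)\ge W_j^-(b)-v_1\big(\Pr(x_i<b)-\Pr(x_j\le b)\big)^+.
\end{equation}
Indeed, fix the other $N-2$ qualities. No more of them exceed $b$ than are at least $b$. The events $\{x_j>b\}$ and $\{x_i\ge b\}$ can be coupled so that the first implies the second, except with the probability that multiplies $v_1$.

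Suppose $b_i>b_j$ on a set of positive measure. Then $\{q\in(0,1):b_i(q-)>b_j(q+)\}$ is open and nonempty. Let $(\ell,r)$ be one of its components, and put $\Delta=U_i-U_j$. We make three observations about good types in $(\ell,r)$.

First, for such a type $q$ take $b=b_j(q)$. Then $\Pr(x_i<b)\le F(q)\le\Pr(x_j\le b)$, so $W_i^+(b)\ge w_j(q)$ by Eqn.~\eqref{eq:couple}. Since $b<b_i(q)\le q$, it follows that $w_i(q)\ge w_j(q)$ and $\Delta(q)\ge0$.

Second, for good $s<s'$, type $s'$ can copy type $s$, so $U_i(s')-U_i(s)\ge(s'-s)w_i(s)$. The function $s-b_j(s+)$ is positive and lower semicontinuous on $(\ell,r)$, so it is bounded away from $0$ on compact subintervals. For nearby good $s<s'$ in such a subinterval, type $s$ of user $j$ can therefore copy type $s'$. This gives $U_j(s')-U_j(s)\le(s'-s)w_j(s')$. Summing over finer and finer partitions, we get for good $q<q'$ in $(\ell,r)$,
\begin{equation}\label{eq:Delta}
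\Delta(q')-\Delta(q)\ge\int_q^{q'}(w_i(s)-w_j(s))\dd s\ge0.
\end{equation}

Third, take $b=b_i(q)$. Either $r=1$ or $b_j(r+)\ge b_i(r-)\ge b$, so $\Pr(x_j<b)\le F(r)$. Also $\Pr(x_i\le b)\ge F(q)$. Every type of user $j$ in $(q,r)$ can exceed $b$. So Eqn.~\eqref{eq:couple}, with $i$ and $j$ exchanged, gives
\[
U_j(r-)\ge qW_j^+(b)-b\ge U_i(q)-v_1(F(r)-F(q)).
\]
Letting $q\uparrow r$ yields $\Delta(r-)\le0$.

Together, the three observations give $\Delta=0$ at all good types in $(\ell,r)$. By Eqn.~\eqref{eq:Delta}, $w_i=w_j$ almost everywhere on this interval. Since $b_i(q)=qw_i(q)-U_i(q)$ at good types, and likewise for $j$, we get $b_i=b_j$ almost everywhere on it. This is a contradiction. So all users follow one function $b$, up to null sets.

\emph{Step 4: $b=\beta$.} By monotonicity, $W_i^-(b(q))\le P(q)\le W_i^+(b(q))$, so $w_i(q)=P(q)$ for almost every $q$. For almost all $z<q$, optimality then gives
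\[
b(q)-b(z)\le q(P(q)-P(z)),
\]
and, if $b(q)\le z$,
\[
b(q)-b(z)\ge z(P(q)-P(z)).
\]
The first inequality, together with monotonicity and $b(q)\le q$, shows that $b$ is continuous on $[0,1)$. Summing it over fine partitions gives $b(q)\le b(t)+\int_t^qs\dd P(s)$ for all $t\le q<1$. Hence $b(q)\le\beta(q)$.

Now let $t$ be the largest point of $[0,q]$ with $b(t)=t$, which exists because $b(0)=0$. On compact subintervals of $(t,q]$, the difference $s-b(s)$ is bounded away from $0$, so the second inequality applies along fine partitions. Letting the left endpoint tend to $t$ gives $b(q)\ge t+\int_t^qs\dd P(s)\ge\beta(q)$.
\end{proof}

\end{document}
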